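# Planar Conjugate Gradient Iterations with Errors: The Precision Threshold of the Lanczos Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how much precision the Lanczos form of the planar conjugate gradient method needs on a symmetric, indefinite, nonsingular system with condition number κ. Each Lanczos step may commit an arbitrary normwise error of relative size u, a model that covers floating-point Lanczos recurrences and inexact Hessian–vector products. No reorthogonalization is assumed, and the iterate is formed exactly from the computed Lanczos data. If u ≤ cκ^(−3/2)/log²(eκ/τ), the stopping test with tolerance τ is met in O(κ log(eκ/τ)) steps, and the true residual is correspondingly small. The exponent 3/2 is sharp in this model: for u = 4κ^(−3/2), in large dimension n, no solver using only the data of fewer than n Lanczos steps can guarantee a relative error below 1/2. The recurrences of Algorithm FLR can already fail at u = 24κ^(−2). The main tool is a two-sided comparison between the resolvents of the matrix and of the computed tridiagonal matrix.

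**Key Words.** Planar conjugate gradient method, Lanczos process, indefinite linear systems, finite precision, truncated Newton method.

## 1. Introduction

A truncated Newton method for a nonconvex problem must approximately solve

$$Hd+g=0, \tag{1}$$

where $g\neq0$ and the symmetric $n\times n$ matrix $H$ may be indefinite. We assume that its eigenvalues satisfy

$$0<\lambda_m\le|\lambda|\le\lambda_M,$$

and we set $\kappa=\lambda_M/\lambda_m$ and $d^*=-H^{-1}g$.

Fasano (Refs. 1–2) solves (1) with Algorithm FLR, which replaces a dangerous conjugate gradient (CG) step by a step over a plane. At the end of Ref. 2, he reports that SYMMLQ (Ref. 3) appears more stable, and leaves open whether a more accurate planar implementation could compete. Behind this lies a more basic question: how large may the errors be before either method stops solving (1)?

Perturbation theory for (1) asks only that the relative error $u$ be small compared with $1/\kappa$. We show that the threshold for Lanczos-based solvers is $\kappa^{-3/2}$, up to a factor $\log^2\kappa$. This holds in the normwise model (2)–(3) below, with the iterate formed exactly from the Lanczos data. The planar method attains the threshold when it is driven by the Lanczos vectors, and SYMMLQ cannot exceed it. In the form of Algorithm FLR, the method can fail at errors of order $\kappa^{-2}$.

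The difficulty is that computed Lanczos vectors need not be even nearly independent. The computed tridiagonal matrix therefore has no evident reason to inherit the gap of $H$ around zero. Paige (Refs. 4–5) established the local error relations and confined the Ritz values near the convex hull of the spectrum, which here contains zero. Greenbaum (Ref. 6) identified the computed recurrence with an exact one for a larger matrix with clustered eigenvalues. Her bound on the cluster width involves a root of $u$ and a power of the iteration count.

The closest work on indefinite systems is that of Druskin, Greenbaum, and Knizhnerman (Refs. 7–8). Stability estimates for moments, matrix functions, and regular spectra appear in Refs. 9–11. To our knowledge, all these approaches lose higher powers of the iteration count than the square root lost below, and none identifies the threshold. The gap between true and recursive residuals is studied in Refs. 12–14, but a bound on it does not show that either residual becomes small. Recent precision bounds for CG (Refs. 15–16) concern positive-definite systems.

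Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $e_j$ is a coordinate vector. The product $x^Ty$ is bilinear, also for complex vectors. Except in the statement of Theorem 3.1 and in Theorem 4.2, we scale (1) so that $\lambda_M=\|g\|=1$, and we write $\mu=1/\kappa$.

Section 2 introduces the error model, compares the resolvents, and proves that the gap persists. Section 3 proves convergence. Section 4 gives the two limiting examples, and Section 5 concludes.

## 2. Lanczos Form of the Planar Method for the Newton Equation

Table 1 describes the method. There, $V_k=[v_1,\dots,v_k]$, and $T_k$ is the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_k$ and off-diagonal $\beta_1,\dots,\beta_{k-1}$. Appending the row $\beta_ke_k^T$ to $T_k$ gives $\underline T_k$.

Table 1. Algorithm PL for equation (1).

| Step | Operations |
|---|---|
| 0 | Choose $0<\tau<1$. Set $v_1=-g/\lVert g\rVert$, $v_0=0$, $\beta_0=0$, $k=1$. |
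| 1 | Compute $w=Hv_k-\beta_{k-1}v_{k-1}$ and $\alpha_k=v_k^Tw$. Replace $w$ by $w-\alpha_kv_k$ and set $\beta_k=\lVert w\rVert$. |
| 2 | If $T_k$ is nonsingular, set $\rho_k=\beta_k\lvert e_k^TT_k^{-1}e_1\rvert$. Otherwise set $\rho_k=\infty$. |
| 3 | If $\rho_k\le\tau$, return $d_k=\lVert g\rVert V_kT_k^{-1}e_1$. Otherwise set $v_{k+1}=w/\beta_k$, increase $k$, and go to Step 1. |

The algorithm is not new. Two consecutive matrices $T_k$ cannot both be singular, so $d_k$ can be accumulated by short recurrences from a factorization with pivots of order one and two (Ref. 17). Pivots of order two are the planar steps. The vector $d_k$ is also the CG point of SYMMLQ. Without errors, the iterates of Algorithm FLR are among the $d_k$.

**Definition 2.1.** A *u-run of length k* consists of unit vectors $v_1=-g,v_2,\dots,v_{k+1}$, real numbers $\alpha_1,\dots,\alpha_k$, and numbers $\beta_1,\dots,\beta_{k-1}>0$, $\beta_k\ge0$, such that for $j\le k$

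$$Hv_j=\beta_jv_{j+1}+\alpha_jv_j+\beta_{j-1}v_{j-1}+f_j, \tag{2}$$

$$\|f_j\|\le u,\qquad |\omega_j|\le u,\qquad\text{where }\omega_j=\beta_jv_j^Tv_{j+1}. \tag{3}$$

If each product $Hv_j$ has an error of norm at most $u$ and the other operations are exact, Table 1 produces a $u$-run with $\omega_j=0$. This covers products obtained by differencing gradients.

For floating-point arithmetic with unit roundoff $u_0$, Paige (Ref. 4) proves such bounds, with $|v_j^Tv_j-1|=O(nu_0)$, as long as $ku$ is small. After normalizing the vectors, one may take $u=O((n+m\|\,|H|\,\|)u_0)$, where $m$ is the largest number of nonzeros in a row of $H$. We regard $\rho_k$ and $d_k$ as exact functions of the run.

In this section, fix a $u$-run of length $k$ with $(k+1)u\le1/4$. Continue it by performing Step 1 exactly, either forever or until some $\beta_N=0$. This defines a tridiagonal matrix $T$ of order $N\le\infty$, with $f_j=0$ and $\omega_j=0$ for $j>k$. Put

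$$K=\min\{k+1,N\},\qquad \epsilon=u\sqrt{k+1},\qquad \omega_0=0.$$

With $V=[v_1,v_2,\dots]$ and $F=[f_1,f_2,\dots]$, we have $HV=VT+F$ column by column, and

$$\|F\|^2\le\sum_j\|f_j\|^2\le\epsilon^2.$$

**Lemma 2.1.** For every $j$, we have $|\alpha_j|\le2$ and $\beta_j\le2$. In particular, $T$ is bounded and self-adjoint.

**Proof.** Multiplying (2) by $v_j^T$ gives $|\alpha_j|\le1+3u\le2$.

Let $c_j=\beta_jv_j^THv_{j+1}-\beta_j^2$ and $c_0=0$. Multiply (2) by $\beta_jv_{j+1}^T$ and by $\beta_{j-1}v_{j-1}^T$, and subtract. This gives

$$|c_j-c_{j-1}|\le|\alpha_j|\,|\omega_j-\omega_{j-1}|+(\beta_j+\beta_{j-1})\|f_j\|.$$

The right-hand side vanishes for $j>k+1$. With $B=\max_{i\le j}\beta_i$, we obtain $|c_i|\le(k+1)u(4+2B)\le1+B/2$ for $i\le j$. Hence $B^2\le1+3B/2$, so $B\le2$. □

### 2.1. Comparing the Resolvents of H and T

Define polynomials by $P_0=0$, $P_1=1$, and

$$\beta_jP_{j+1}(z)=(z-\alpha_j)P_j(z)-\beta_{j-1}P_{j-1}(z),\qquad j<N.$$

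Set

$$\pi_j(z)^2=\sum_{i\le j}|P_i(z)|^2,\qquad \ell(z)=\sum_{j\le K}\frac{|P_j(z)|^2}{\pi_j(z)^2}.$$

Since $1-1/s\le\log s$, we have

$$1\le\ell(z)\le\min\{K,\;1+\log\pi_K(z)^2\}. \tag{4}$$

**Lemma 2.2.** Let $z,z'$ be nonreal and $\theta\ge1$. If $|t-z|^2\le\theta|t-z'|^2$ for all real $t$, then $\ell(z)\le\theta\,\ell(z')$.

**Proof.** For $j\ge2$, the $j$th term of $\ell(z)$ is $1/(1+I_j(z))$, where the recurrence gives

$$I_j(z)=\pi_{j-1}^2/|P_j|^2=\beta_{j-1}^2\|(T_{j-1}-z)^{-1}e_{j-1}\|^2.$$

The spectral theorem yields $I_j(z)\ge I_j(z')/\theta$. □

For $z=\xi+i\eta$ with $\eta>0$, write $G=(T-z)^{-1}$ and $R=(H-z)^{-1}$, and define

$$\Gamma(z)^2=\sum_{j\le K}\|Ge_j\|^2,\qquad \Omega(z)^2=\sum_{j\le K}\|Rv_j\|^2.$$

The following result does not use the nonsingularity of $H$.

**Theorem 2.1.** We always have

$$\Gamma(z)^2\le2\ell(z)/\eta^2. \tag{5}$$

If $\eta\ge100\,\epsilon\sqrt{\ell(z)}$, then also

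$$\tfrac12\Omega(z)^2\le\Gamma(z)^2\le2\Omega(z)^2, \tag{6}$$

$$\tfrac12\|Rv_1\|^2\le\|Ge_1\|^2\le2\|Rv_1\|^2. \tag{7}$$

**Proof.** We omit the argument $z$. The columns of $G$ decay exponentially, because $T$ is bounded and tridiagonal. Thus all series below converge absolutely.

*(a) Factorization of G.* Let $\psi=Ge_1$. The first $j-1$ rows of $(T-z)Ge_j=e_j$, together with $G_{1j}=\psi_j$, give the classical formula (Ref. 18)

$$G_{ij}=G_{ji}=P_i\psi_j,\qquad i\le j.$$

Put $t_j^2=\sum_{i\ge j}|\psi_i|^2$ and $\gamma_j=\|Ge_j\|$. Then

$$|\psi_j|\pi_j\le\gamma_j,\qquad |P_j|t_j\le\gamma_j,\qquad \pi_jt_j\le1/\eta. \tag{8}$$

The last inequality holds because $\pi_jt_j$ is the norm of a submatrix of $G$. Exchanging the order of summation in the second term below, we obtain

$$\Gamma^2\le\sum_{j\le K}\big(|P_j|^2t_j^2+|\psi_j|^2\pi_j^2\big)\le2\sum_{j\le K}|P_j|^2t_j^2\le2\ell/\eta^2.$$

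This is (5). By (8) and the Cauchy–Schwarz inequality, we also have

$$\sum_{j\le K}|G_{jj}|\le\sum_{j\le K}\frac{|P_j|}{\pi_j}\gamma_j\le\sqrt\ell\,\Gamma. \tag{9}$$

*(b) Loss of orthogonality.* Let $U$ be the strictly upper triangular part of $V^TV$. Following Paige (Refs. 4–5), consider the upper triangular matrix $E=TU-UT$. Relation (2) gives $E-E^T=V^TF-F^TV$. Therefore,

$$E_{ij}=v_i^Tf_j-f_i^Tv_j\quad(i<j),\qquad E_{jj}=\omega_{j-1}-\omega_j. \tag{10}$$

In particular, $|E_{jj}|\le2u$ for all $j$, and $E_{jj}=0$ for $j>K$.

Estimating the entries of $E$ separately would lose a factor $\sqrt k$. Instead, we keep the vectors $v_i$ inside the partial sums

$$X_j=\sum_{i\le j}P_iv_i,\qquad Y_j=\sum_{i\ge j}\psi_iv_i.$$

Let $M\ge1$ be the least number such that $\|X_j\|\le M\pi_j$ and $\|Y_j\|\le Mt_j$ for all $j\le K$. Define

$$a_m=v_m^TX_{m-1},\qquad b_m=v_m^TY_{m+1}.$$

Thus $a=U^TP$ and $b=U\psi$, where $P=(P_1,P_2,\dots)^T$.

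The vector $(T-z)P$ vanishes except possibly in row $N$, and $(T-z)\psi=e_1$. Since $U$ is strictly upper triangular,

$$(T-z)a=-E^TP,\qquad (T-z)b=E\psi.$$

The sequence $Ge_j-\psi_jP$ vanishes in positions $1,\dots,j$, and $T-z$ maps it to $e_j$ in all rows with index less than $N$. Since $a_1=0$, superposition gives the first formula below. The second is $b=GE\psi$.

$$a_m=P_m\sum_{i\le j<m}P_iE_{ij}\psi_j-\psi_m\sum_{i\le j<m}P_iE_{ij}P_j, \tag{11}$$

$$b_m=\psi_m\sum_{i<m,\;j\ge i}P_iE_{ij}\psi_j+P_m\sum_{m\le i\le j}\psi_iE_{ij}\psi_j. \tag{12}$$

*(c) The four sums.* By (10), the sums in (11)–(12), in their order of appearance, equal

$$\sum_{j<m}\big[\psi_jf_j^TX_{j-1}-P_jf_j^T(Y_{j+1}-Y_m)+E_{jj}P_j\psi_j\big],$$

$$\sum_{j<m}\big[P_jf_j^TX_{j-1}-P_jf_j^T(X_{m-1}-X_j)+E_{jj}P_j^2\big],$$

$$\sum_j\psi_jf_j^TX_{\min\{j,m\}-1}+\sum_{j<m}\big[-P_jf_j^TY_{j+1}+E_{jj}P_j\psi_j\big],$$

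$$\sum_{j\ge m}\big[\psi_jf_j^T(Y_m-Y_j)-\psi_jf_j^TY_{j+1}+E_{jj}\psi_j^2\big].$$

We need the first two only for $m\le K$. Because $f_j=0$ for $j>k$, every nonzero partial sum that contributes has index at most $K$.

Apply (8) and the Cauchy–Schwarz inequality, using $\sum\|f_j\|^2\le\epsilon^2$ and $\sum E_{jj}^2\le4\epsilon^2$. The moduli of the four sums are at most

$$5M\epsilon\Gamma,\qquad 5M\epsilon\pi_m^2,\qquad 5M\epsilon\Gamma,\qquad 5M\epsilon t_m^2,$$

respectively. The fourth sum vanishes for $m>K$, and the third vanishes for $m=1$. Consequently,

$$|a_m|\le5M\epsilon\big(\Gamma|P_m|+\gamma_m\pi_m\big),\qquad m\le K, \tag{13}$$

$$|b_m|\le5M\epsilon\big(\Gamma|\psi_m|+\gamma_mt_m\mathbf 1_{m\le K}\big),\qquad |b_1|\le5M\epsilon t_1^2. \tag{14}$$

*(d) The bound on M.* For $j\le K$, relations (13)–(14) give

$$\|X_j\|^2=\pi_j^2+2\,\mathrm{Re}\sum_{m\le j}\bar P_ma_m\le(1+20M\epsilon\Gamma)\pi_j^2,$$

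$$\|Y_j\|^2=t_j^2+2\,\mathrm{Re}\sum_{m\ge j}\bar\psi_mb_m\le(1+20M\epsilon\Gamma)t_j^2.$$

Hence $M^2\le1+20M\epsilon\Gamma$, and so $M\le1+20\epsilon\Gamma$. By (5) and the hypothesis on $\eta$, we get $M\le1.3$.

*(e) Comparison.* On the one hand, the factorization of $G$ gives

$$v_m^TVGe_m=G_{mm}+\psi_ma_m+P_mb_m.$$

On the other hand, $(H-z)VGe_m=v_m+FGe_m$. Therefore,

$$G_{mm}-v_m^TRv_m=(Rv_m)^TFGe_m-\psi_ma_m-P_mb_m. \tag{15}$$

The imaginary part of the left-hand side is $\eta(\|Ge_m\|^2-\|Rv_m\|^2)$. By (8), (9), (13), and (14),

$$\sum_{m\le K}|\psi_ma_m+P_mb_m|\le10M\epsilon(\sqrt\ell+1)\Gamma^2\le26\,\epsilon\sqrt\ell\,\Gamma^2.$$

Summing (15) over $m\le K$ and dividing by $\eta$, we obtain

$$|\Gamma^2-\Omega^2|\le0.01\,\Omega\Gamma+0.26\,\Gamma^2.$$

This implies (6). For $m=1$, relation (15), $a_1=0$, and (14) give

$$\big|t_1^2-\|Rv_1\|^2\big|\le0.01\,\|Rv_1\|t_1+0.065\,t_1^2,$$

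which implies (7). □

By (4), the hypothesis always holds when $\eta\ge100(k+1)u$. Relation (7) is then a statement in the spirit of Ref. 6. The computed coefficients are exact for the spectral measure of $(T,e_1)$. After Poisson smoothing at width $100(k+1)u$, that measure agrees everywhere with the smoothed spectral measure of $(H,v_1)$ within a factor of two.

### 2.2. Persistence of the Gap

We identify $y\in\mathbb R^k$ with its extension by zeros, so that $Ty=\underline T_ky$. Let $\Pi$ be the spectral projector of $T$ for the interval $[-\mu/2,\mu/2]$.

**Theorem 2.2.** Let $L=\ell(i\mu)$, and suppose that

$$\epsilon\kappa L^{3/2}\le4\cdot10^{-5}. \tag{16}$$

Then, for all $y\in\mathbb R^k$,

$$\|(I-\Pi)y\|\ge\tfrac23\|y\|,\qquad \|\underline T_ky\|\ge\tfrac{\mu}{3}\|y\|. \tag{17}$$

**Proof.** Take $z=\xi+i\eta$ with $|\xi|\le\mu/2$ and $\eta=\mu/(150L)$. Since $|t-z|^2\le2(t^2+\mu^2)$ for real $t$, Lemma 2.2 gives $\ell(z)\le2L$. By (16), Theorem 2.1 applies both at $z$ and at $i\mu$.

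Every eigenvalue $\lambda$ of $H$ satisfies $|\lambda-z|^2\ge\lambda^2/4\ge(\lambda^2+\mu^2)/8$. Thus, by (5)–(6),

$$\Gamma(z)^2\le2\Omega(z)^2\le16\Omega(i\mu)^2\le32\Gamma(i\mu)^2\le64L/\mu^2.$$

For $|t|\le\mu/2$, the integral of $\eta/|t-z|^2$ over $|\xi|\le\mu/2$ is at least $\pi/4$. The spectral theorem therefore gives

$$\sum_{j\le K}\|\Pi e_j\|^2\le\frac4\pi\int_{-\mu/2}^{\mu/2}\eta\,\Gamma(\xi+i\eta)^2\,d\xi\le\frac4\pi\cdot\frac{64}{150}<\frac59.$$

Hence $\|\Pi y\|^2\le\frac59\|y\|^2$, which is the first inequality in (17). The second follows from $\|Ty\|\ge(\mu/2)\|(I-\Pi)y\|$. □

## 3. Convergence of Algorithm PL

It remains to control $L$ and to turn the gap into a rate of convergence. If $\beta_j>0$, then $T_j$ is singular exactly when $P_{j+1}(0)=0$. Otherwise, multiplying $\underline T_jT_j^{-1}e_1$ by the left null vector $(P_1(0),\dots,P_{j+1}(0))$ of $\underline T_j$ shows that $\rho_j=1/|P_{j+1}(0)|$. With $\rho_0=1$, set

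$$S_k=\sum_{j=0}^k\rho_j^{-2}=\pi_{k+1}(0)^2.$$

This sum is the usual link between Galerkin and minimal residuals; see Ref. 19.

**Lemma 3.1.** Suppose that $0<\beta_j\le2$ for $j\le k$, and that $\|\underline T_ky\|\ge\mu\|y\|/3$ for all $y$. Then

$$\ell(i\mu)\le432(1+\log S_k),\qquad S_k\ge\tfrac34\exp\!\big(\lfloor k/2\rfloor/(39\kappa)\big). \tag{18}$$

**Proof.** Let $p(z)=(P_1(z),\dots,P_{k+1}(z))^T$. Then $\|\underline T_k^Tp(z)\|\le|z|\,\|p(z)\|$, and $p(0)$ spans the kernel of $\underline T_k^T$. For $|z|\le\mu/6$, the component of $p(z)$ orthogonal to $p(0)$ therefore has norm at most $\|p(z)\|/2$. On that disk, the polynomial $\varphi(z)=p(0)^Tp(z)/\|p(0)\|$ satisfies

$$\tfrac43|\varphi(z)|^2\ge\|p(z)\|^2\ge1.$$

Thus $\log(\frac43|\varphi|^2)$ is harmonic and nonnegative there. The Harnack inequality at $z_0=i\mu/12$ gives

$$\log\pi_{k+1}(z_0)^2\le3\log(\tfrac43S_k). \tag{19}$$

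By Lemma 2.2, $\ell(i\mu)\le144\,\ell(z_0)$. Together with (4) and (19), this proves the first inequality.

For the second, evaluate the Christoffel–Darboux identity at $z_0$:

$$\tfrac{\mu}{12}\pi_j^2=\beta_j\,\mathrm{Im}(P_{j+1}\bar P_j)\le|P_j|^2+|P_{j+1}|^2.$$

It follows that $\pi_{j+1}^2\ge(1+\mu/12)\pi_{j-1}^2$. Hence $\log\pi_{k+1}(z_0)^2\ge\lfloor k/2\rfloor\mu/13$, and (19) completes the proof. □

**Theorem 3.1.** There is an absolute constant $c>0$ with the following property. Let $0<\tau<1$ and $\mathcal L=1+\log(\kappa/\tau)$. Suppose that the Lanczos steps of Algorithm PL, after scaling, form a $u$-run with

$$u\le c\,\kappa^{-3/2}\mathcal L^{-2}, \tag{20}$$

and that $\rho_k$ and $d_k$ are formed exactly from this run. Then the algorithm does not break down, and it stops at an index

$$k\le k_*=\lceil1000\,\kappa\mathcal L\rceil.$$

Its output satisfies

$$\|Hd_k+g\|\le2\tau\|g\|+5u\sqrt k\,\lambda_M\|d^*\|, \tag{21}$$

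$$\|d_k-d^*\|\le\kappa\big(2\tau+5u\sqrt k\big)\|d^*\|. \tag{22}$$

**Proof.** Scale so that $\lambda_M=\|g\|=1$. For small $c$, relation (20) gives $(k_*+1)u\le1/4$, so Section 2 applies to every initial segment of length at most $k_*$. We will use the elementary bound

$$\log\frac{4(k_*+1)}{3\tau^2}\le8\mathcal L. \tag{23}$$

*The gap persists until the algorithm stops.* Let $L_k$ be the value of $\ell(i\mu)$ for the segment of length $k$, and put $L_0=1$. This value does not depend on the exact continuation, and $L_k\le L_{k-1}+1$. We show by induction that (16) holds for each $k\le k_*$ reached by the algorithm.

Since step $k$ is reached, $S_{k-1}\le k/\tau^2$. For $k\ge2$, the induction hypothesis, Theorem 2.2, Lemma 3.1, and (23) give

$$L_k\le1+432(1+8\mathcal L)\le4000\mathcal L.$$

This bound is trivial for $k=1$. Consequently,

$$u\sqrt{k+1}\,\kappa L_k^{3/2}\le\sqrt{1002}\cdot4000^{3/2}\,u\kappa^{3/2}\mathcal L^2.$$

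For a suitable absolute $c$, this proves (16), and hence (17). In particular, if $\beta_k=0$, then $T_k$ is nonsingular and $\rho_k=0$. So no breakdown occurs.

*Termination.* If the algorithm had not stopped by step $k_*$, then $S_{k_*}\le(k_*+1)/\tau^2$. Relations (18) and (23) would give $\lfloor k_*/2\rfloor\le312\kappa\mathcal L$, which is false.

*Accuracy.* At the final step, let $y=T_k^{-1}e_1$. Then $Ty=e_1+s$ with $\|s\|=\rho_k\le\tau$. Take $G=(T-i\mu)^{-1}$. Since $t^2/(t^2+\mu^2)\ge1/5$ for $|t|\ge\mu/2$, relations (17) and (7) give

$$\frac{2}{3\sqrt5}\|y\|\le\|GTy\|\le\|Ge_1\|+\kappa\tau\le\sqrt2\,\|d^*\|+\kappa\tau.$$

Thus $\|y\|\le5\|d^*\|+4\kappa\tau$. By (2),

$$\|Hd_k+g\|\le\rho_k+\|Fy\|\le\tau+u\sqrt k\,\big(5\|d^*\|+4\kappa\tau\big).$$

By (16), $4u\sqrt k\,\kappa\le1$, which proves (21). Dividing by $\lambda_m$ and using $\|g\|\le\lambda_M\|d^*\|$ gives (22). □

For a truncated Newton method, (21) certifies the true residual of the Newton equation, which the inner iteration never computes. It has the normwise form of the forcing test in Ref. 2, with $\|d^*\|$ in place of $\|d_k\|$.

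With $\tau=1/(20\kappa)$, relations (16) and (22) give a relative error below $1/4$. This takes $O(\kappa\log2\kappa)$ steps, and holds whenever $u\le c'\kappa^{-3/2}/\log^2(2\kappa)$ for an absolute constant $c'$.

## 4. Limiting Examples

The first example shows that the exponent in (20) cannot be improved by any other use of the Lanczos data.

**Theorem 4.1.** Let $\kappa\ge2$ and $u=4\kappa^{-3/2}$. For all sufficiently large $n$, there are two symmetric matrices $H_+,H_-$, with eigenvalues of modulus in $[1/\kappa,1]$, that share a $u$-run of length $n-1$ for $g=-e_1$. This run has the following properties:

- (i) its vectors are exactly orthonormal;
- (ii) $\rho_j\ge1$ for all $j<n$;
- (iii) every vector $d$ has relative error at least $1/2$ for one of the two systems.

**Proof.** Let $J$ be tridiagonal of order $n$, with zero diagonal and off-diagonal entries $1/2$. Its eigenvalues are $\cos(l\pi/(n+1))$, $l=1,\dots,n$. The entries of its unit eigenvectors have squares at most $2/(n+1)$.

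Let $Z$ be the spectral projector of $J$ for $(-\mu,\mu)$. If $n+1\ge\kappa$, its rank is at most $\mu(n+1)+1\le2\mu(n+1)$. Hence $\|Ze_j\|^2\le4\mu$ for every $j$. Define

$$H_\pm=J(I-Z)\pm\mu Z.$$

These matrices have the required spectra, and

$$\|(H_\pm-J)e_j\|\le2\mu\|Ze_j\|\le4\mu^{3/2}.$$

Thus $v_j=e_j$, $\alpha_j=0$, $\beta_j=1/2$ is a $u$-run for both matrices. The values $P_j(0)$ are $1,0,-1,0,\dots$. This proves (i) and (ii).

The solutions $d_\pm=H_\pm^{-1}e_1$ satisfy

$$\|d_+-d_-\|=2\kappa\|Ze_1\|,\qquad \|d_\pm\|^2=\kappa^2\|Ze_1\|^2+\int_{|\lambda|\ge\mu}\lambda^{-2}\,d\nu_n(\lambda),$$

where $\nu_n$ is the spectral measure of $(J,e_1)$. As $n\to\infty$, this measure converges weakly to the density $w(\lambda)=(2/\pi)\sqrt{1-\lambda^2}$.

Since $w$ decreases with $|\lambda|$, the limit of the first term in $\|d_\pm\|^2$ is at least $2\kappa w(\mu)$, and the limit of the second is at most $2\kappa w(\mu)$. For large $n$, it follows that $\|d_+-d_-\|\ge\|d_+\|=\|d_-\|$. The triangle inequality gives (iii). □

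The theorem applies to SYMMLQ, MINRES, and Algorithm PL alike, and by (i) reorthogonalization does not help. The mechanism is that each $v_j$ has a component of size only $O(\kappa^{-1/2})$ along the eigenvectors nearest zero. Moving those eigenvalues by $O(1/\kappa)$ therefore changes each product by only $O(\kappa^{-3/2})$.

The second example concerns the recurrences of Algorithm FLR, as given in Table 3 of Ref. 2. They multiply $H$ by the search directions and update a residual $r_i$ recursively.

**Theorem 4.2.** For every $\kappa\ge12$, there is a $3\times3$ system (1) with $\lambda_M/\lambda_m=\kappa$ and the following property. One product, $Hp_1$, is given an error of norm $24\kappa^{-2}\lambda_M\|p_1\|$, and all other operations are exact. Then, for any positive pivot thresholds, every iterate of Algorithm FLR with $\|r_i\|<\|g\|$ has $\|Hd_i+g\|>\|g\|$.

**Proof.** Put $s=6/\kappa\le1/2$, $g=-e_1$, and

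$$H=\begin{pmatrix}0&s&0\\ s&1&1\\ 0&1&1\end{pmatrix},\qquad H^{-1}=\begin{pmatrix}0&1/s&-1/s\\ 1/s&0&0\\ -1/s&0&1\end{pmatrix}.$$

We may take $\lambda_M=3$ and $\lambda_m=s/2$. For $p_1=e_1$, let the computed product be $se_2+\vartheta e_3$, where $\vartheta=2s^2=24\kappa^{-2}\lambda_M$.

The computed curvature along $p_1$ is zero, so the first step is planar, with $q_1=se_2+\vartheta e_3$. We have

$$r_1^Tp_1=1,\quad r_1^Tq_1=0,\quad p_1^THq_1=s^2,\quad q_1^THq_1=(s+\vartheta)^2.$$

The coefficient of $p_1$ in this step is therefore $\hat c_1=-(s+\vartheta)^2/s^4$. After the step, the recursive and true residuals differ by a vector of norm $|\hat c_1|\vartheta\ge2$. All later products are exact, so this difference never changes. Hence $\|Hd_i+g\|\ge2-\|r_i\|$ for every later iterate. □

This is an instance of the known effect of large intermediate iterates (Ref. 12). Here the first planar iterate has norm of order $\kappa^2$, whereas $\|d^*\|$ has order $\kappa$. No choice of pivot threshold avoids it.

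## 5. Conclusions

Table 2 summarizes the results in the normwise error model.

Table 2. Error levels for equation (1).

| Method | Relative error $u$ | Outcome |
|---|---|---|
| Algorithm PL | at most $c'\kappa^{-3/2}/\log^2(2\kappa)$ | always reaches relative error $1/4$ in $O(\kappa\log2\kappa)$ steps |
| Any solver using only the Lanczos data | $4\kappa^{-3/2}$ | can fail for $n-1$ steps, with $n$ arbitrarily large |
| Algorithm FLR | $24\kappa^{-2}$ | can fail in dimension three |

These results answer the stability question of Ref. 2 within this model. Algorithm FLR does tolerate smaller errors than the Lanczos form. The cause lies in its recurrences rather than in the planar iterates, since the same iterates, obtained from the Lanczos data, tolerate the largest error that any Lanczos-based solver can, up to a logarithmic factor.

Three limitations remain. The upper and lower thresholds differ by a factor $\log^2\kappa$. Rounding errors in forming $\rho_k$ and $d_k$ from the Lanczos data are not analyzed here; see Ref. 13 for SYMMLQ and MINRES. Finally, the examples use admissible worst-case errors, and we do not claim that a particular rounding mode produces them.

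## References

1. FASANO, G., *Planar Conjugate Gradient Algorithm for Large-Scale Unconstrained Optimization, Part 1: Theory*, Journal of Optimization Theory and Applications, Vol. 125, pp. 523–541, 2005.
2. FASANO, G., *Planar Conjugate Gradient Algorithm for Large-Scale Unconstrained Optimization, Part 2: Application*, Journal of Optimization Theory and Applications, Vol. 125, pp. 543–558, 2005.
3. PAIGE, C. C., and SAUNDERS, M. A., *Solution of Sparse Indefinite Systems of Linear Equations*, SIAM Journal on Numerical Analysis, Vol. 12, pp. 617–629, 1975.
4. PAIGE, C. C., *Error Analysis of the Lanczos Algorithm for Tridiagonalizing a Symmetric Matrix*, Journal of the Institute of Mathematics and Its Applications, Vol. 18, pp. 341–349, 1976.
5. PAIGE, C. C., *Accuracy and Effectiveness of the Lanczos Algorithm for the Symmetric Eigenproblem*, Linear Algebra and Its Applications, Vol. 34, pp. 235–258, 1980.
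6. GREENBAUM, A., *Behavior of Slightly Perturbed Lanczos and Conjugate-Gradient Recurrences*, Linear Algebra and Its Applications, Vol. 113, pp. 7–63, 1989.
7. DRUSKIN, V., GREENBAUM, A., and KNIZHNERMAN, L., *Using Nonorthogonal Lanczos Vectors in the Computation of Matrix Functions*, SIAM Journal on Scientific Computing, Vol. 19, pp. 38–54, 1998.
8. GREENBAUM, A., DRUSKIN, V., and KNIZHNERMAN, L., *On Solving Indefinite Symmetric Linear Systems by Means of the Lanczos Method*, Computational Mathematics and Mathematical Physics, Vol. 39, 1999.
9. KNIZHNERMAN, L., *The Simple Lanczos Procedure: Estimates of the Error of the Gauss Quadrature Formula and Their Applications*, Computational Mathematics and Mathematical Physics, Vol. 36, 1996.
10. MUSCO, C., MUSCO, C., and SIDFORD, A., *Stability of the Lanczos Method for Matrix Function Approximation*, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, pp. 1605–1624, 2018.
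11. CHEN, T., and TROGDON, T., *Stability of the Lanczos Algorithm on Matrices with Regular Spectral Distributions*, Linear Algebra and Its Applications, Vol. 682, 2024.
12. GREENBAUM, A., *Estimating the Attainable Accuracy of Recursively Computed Residual Methods*, SIAM Journal on Matrix Analysis and Applications, Vol. 18, pp. 535–551, 1997.
13. SLEIJPEN, G. L. G., VAN DER VORST, H. A., and MODERSITZKI, J., *Differences in the Effects of Rounding Errors in Krylov Solvers for Symmetric Indefinite Linear Systems*, SIAM Journal on Matrix Analysis and Applications, Vol. 22, pp. 726–751, 2000.
14. VAN DEN ESHOF, J., and SLEIJPEN, G. L. G., *Inexact Krylov Subspace Methods for Linear Systems*, SIAM Journal on Matrix Analysis and Applications, Vol. 26, pp. 125–153, 2004.
15. BAKE, T., CARSON, E., and MA, Y., *Forward and Backward Error Bounds for a Mixed Precision Preconditioned Conjugate Gradient Algorithm*, arXiv:2510.11379, 2025.
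16. SINHA, M., *Finite-Precision Symmetric Krylov Methods: Exact Rounding Examples, Block Paige Identities, and a Variable-Block Lanczos Model*, arXiv:2609.08066, 2026.
17. CHANDRA, R., *Conjugate Gradient Methods for Partial Differential Equations*, PhD Thesis, Yale University, New Haven, Connecticut, 1978.
18. TESCHL, G., *Jacobi Operators and Completely Integrable Nonlinear Lattices*, American Mathematical Society, Providence, Rhode Island, 2000.
19. CHEN, T., and MEURANT, G., *Near-Optimal Convergence of the Full Orthogonalization Method*, Electronic Transactions on Numerical Analysis, Vol. 60, 2024.
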